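# A nonlinear Feldman–Hájek theorem for optimal transport on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport methods for functional data minimise the squared ambient Hilbert norm, whereas infinite-dimensional regularity theory mostly concerns the Cameron–Martin cost. We determine when the ambient optimal map has Cameron–Martin structure. Let $T$ be cyclically monotone, and let the source law have a density relative to a nondegenerate centred Gaussian measure $\rho$. The image law has a density relative to $\rho$ if and only if three conditions hold: $T-\mathrm{id}$ is Cameron–Martin-valued, its matrix $K$ of approximate partial derivatives is Hilbert–Schmidt with $I+K$ invertible, and its Gaussian divergence series converges in probability. The Monge–Ampère equation then holds, with no further condition on either density. This follows from a Kakutani-type theorem for product measures with absolutely continuous factors. For the source $\rho$, we obtain an exact entropy identity. In sufficient dimension reduction by conditional optimal transport, we remove the Gaussian–Sobolev hypothesis from zero-loss identification. When the conditional laws have densities relative to rescaled copies of the source, the loss over Borel velocities identifies sufficiency exactly modulo the scale.

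## 1 Introduction

Quadratic optimal transport represents a law $\mu_1$ on a separable Hilbert space $\mathcal Y$ as the image of a source law $\mu_0$ under the map $T$ that minimises
$$
\int\|T(y)-y\|_{\mathcal Y}^2\,\mu_0(dy).
$$
For a nondegenerate Gaussian source $\rho$ and a target with finite second moment, this map exists and is unique (Ambrosio et al., 2005, Theorem 6.2.10). Its conditional version is used in Bayesian inference and generative modelling on function spaces (Hosseini et al., 2025; Kerrigan et al., 2024).

Zeng and Bura (2026) use it for sufficient dimension reduction (SDR), in a method called SDR-COT. For functional responses, their identification argument needs two properties. The interpolating laws must have controlled densities relative to $\rho$, and the velocity must be a Sobolev field with values in the Cameron–Martin space $\mathcal H_\rho$. They verify both for translations, and observe that transport theory on Wiener space supplies neither, because it uses a different cost. The difficulty is that the ambient cost gives no control of the much stronger norm of $\mathcal H_\rho$. For Wiener measure, it penalises the displacement of a path in $L^2[0,1]$, while $\mathcal H_\rho$ requires a square-integrable derivative.

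Behind this gap lies a classical question: which transformations preserve absolute continuity in infinite dimensions? Complete answers are known for product laws (Kakutani, 1948) and Gaussian laws (Feldman, 1958; Hájek, 1958). For nonlinear maps, Ramer (1974) and Kusuoka (1982) give sufficient conditions, which include a Cameron–Martin displacement with a derivative that is Hilbert–Schmidt on $\mathcal H_\rho$; see Üstünel and Zakai (2000). Necessary conditions are available when there is a filtration, through the predictable criteria of Kabanov et al. (1977) and the triangular maps of Bogachev et al. (2005). Optimal maps are not triangular in general.

For the Cameron–Martin cost, Feyel and Üstünel (2004) constructed the optimal map, whose displacement lies in $\mathcal H_\rho$ by definition. Monge–Ampère equations for that map were proved under log-concavity (Feyel and Üstünel, 2006), under finite entropy with a lower density bound (Bogachev and Kolesnikov, 2005), and under Sobolev conditions (Bogachev and Kolesnikov, 2013; Fang and Nolot, 2014). For the ambient cost, entropy-type functionals are displacement convex (Ambrosio et al., 2005, Section 9.4), and maps between Gaussian laws have been studied in detail (Yun and Zemel, 2025; Baptista et al., 2026). We know of no earlier characterisation of the ambient optimal maps that preserve absolute continuity.

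We make four contributions. The first is a nonlinear Kakutani theorem. Let $\rho$ have independent, absolutely continuous coordinates in an orthonormal basis. Let $\mu_0=f_0\rho$, and let $T$ be cyclically monotone. We prove that the Jacobians of the finite sections of $T$ converge in probability to $f_0/f_1(T)$. Here $f_1$ is the density of $T_\#\mu_0$, set to $+\infty$ on its singular part. The main tool is an entropy inequality for exchanging coordinates between optimally coupled points.

The second is the nonlinear Feldman–Hájek theorem. For Gaussian $\rho$, the image law is absolutely continuous exactly when all three factors in
$$
{\det}_2(I+K)\;\exp(\operatorname{div}_\rho u)\;\exp\bigl(-\tfrac12\|u\|_{\mathcal H_\rho}^2\bigr),\qquad u=T-\mathrm{id},\quad K=(\partial_ju_i),
$$
are well defined and positive. Their product then equals $f_0/f_1(T)$. Thus an $L^2$-optimal coupling of Wiener measure with any absolutely continuous law of finite second moment changes almost every path by a function of finite energy. The criterion mixes two geometries: $u$ lies in $\mathcal H_\rho$, but $K$ is Hilbert–Schmidt on $\mathcal Y$. It need not be Hilbert–Schmidt on $\mathcal H_\rho$.

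The third concerns interpolation and approximation in the Gaussian case. If the displacement interpolation is absolutely continuous at one positive time, it is so at every time before the endpoint. When $\mu_0=\rho$ and the target has finite entropy, the optimal maps of the basis-truncated problems converge in Cameron–Martin norm, and their derivatives converge in Hilbert–Schmidt norm in probability.

The fourth concerns SDR-COT with a Gaussian source. The Gaussian–Sobolev hypothesis of Zeng and Bura can fail even when their compression hypothesis holds, and identification does not need it. We also determine all zeros of the population loss, over Borel velocities, when the conditional laws have densities relative to rescaled copies of $\rho$. This covers their model FF4, which their theory leaves open.

Section 2 fixes the setting. Sections 3 and 4 prove the two main theorems. Section 5 treats interpolation and approximation, Section 6 treats dimension reduction, and Section 7 concludes. Appendix A proves three auxiliary lemmas.

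## 2 Background and setup

### 2.1 Notation

Let $\mathcal Y$ be an infinite-dimensional separable Hilbert space with orthonormal basis $(e_j)$, and write $y_j=\langle y,e_j\rangle$. For $F\subseteq\mathbb N$, let $P_F$ be the projection onto the coordinates in $F$. Put $[N]=\{1,\dots,N\}$ and $P_N=P_{[N]}$. The probability measures with finite second moment form $\mathcal P^2(\mathcal Y)$.

**Definition 2.1 (Product reference).** A probability measure $\rho$ on $\mathcal Y$ is a *product reference* if the coordinates $y_j$ are independent under $\rho$ and have Lebesgue densities $p_j$.

Examples are nondegenerate Gaussian measures in a covariance eigenbasis, and random series with independent Laplace, Cauchy or uniform coefficients. Throughout, $\rho$ is a product reference.

An *extended density* of a probability measure $\mu$ is a Borel function $f:\mathcal Y\to[0,\infty]$ such that $\rho(f=\infty)=0$ and the restriction of $\mu$ to $\{f<\infty\}$ is $f\rho$. It exists by the Lebesgue decomposition, and $\{f=\infty\}$ carries the singular part of $\mu$.

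We write $\operatorname{Ent}(\mu)=\int f\log f\,d\rho$ if $\mu\ll\rho$, and $\operatorname{Ent}(\mu)=\infty$ otherwise. This functional is non-negative and weakly lower semicontinuous. It does not increase when $\mu$ and $\rho$ are replaced by corresponding marginals.

### 2.2 Brenier maps and their finite sections

A set of pairs is *cyclically monotone* if $\sum_{k=1}^m\langle z^k,y^{k+1}-y^k\rangle\le0$ for all its finite families $(y^k,z^k)_{k\le m}$, where $y^{m+1}=y^1$.

**Definition 2.2 (Brenier map).** A Borel map $T:\mathcal Y\to\mathcal Y$ is a *Brenier map* for $\mu_0$ if its graph over some Borel set $D$ with $\mu_0(D)=1$ is cyclically monotone.

The definition requires no moments. Under moment conditions, it describes the optimal map.

**Lemma 2.1.** *Let $\mu_0,\mu_1\in\mathcal P^2(\mathcal Y)$ with $\mu_0\ll\rho$. The quadratic optimal coupling is unique and is induced by a Brenier map. Every Brenier map sending $\mu_0$ to $\mu_1$ induces this coupling.*

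We study $T$ by freezing all but finitely many coordinates, as Feyel and Üstünel (2004, Section 6) do for the Cameron–Martin cost. For finite $F$, call a Borel map $S$ an *$F$-gradient* on a Borel set $D$ if $P_{F^c}S=P_{F^c}$ on $D$ and each set
$$
\{(P_Fy,P_FS(y)):y\in D,\ P_{F^c}y=z\}
$$
is cyclically monotone. Convex combinations of $F$-gradients on $D$ are again $F$-gradients. We write $\partial_jS_i(y)$ for the approximate derivative of $a\mapsto S_i(y+ae_j)$ at zero.

**Lemma 2.2 (Change of variables on sections).** *Let $S$ be an $F$-gradient on $D$.*

*i) For $\rho$-a.e. $y\in D$, the matrix $(\partial_jS_i(y))_{i,j\in F}$ exists and is symmetric positive semidefinite. Define*
$$
J[S](y)=\det(\partial_jS_i(y))_{i,j\in F}\prod_{j\in F}\frac{p_j(S_j(y))}{p_j(y_j)} .
$$

*ii) Let $m=f\rho$ be a finite measure concentrated on $D$. Then $S_\#m\ll\rho$ if and only if $J[S]>0$ $m$-a.e. In that case, the density $g$ of $S_\#m$ satisfies $g(S)J[S]=f$ $m$-a.e.*

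*iii) For every Borel $h\ge0$, we have $\int_Dh(S)J[S]\,d\rho\le\int h\,d\rho$.*

Both lemmas also hold, with the same proofs, when $\mathcal Y=\mathbb R^n$.

For a Brenier map $T$ and any $F\subseteq\mathbb N$, set
$$
T^F=P_FT+P_{F^c}.
$$
If $F$ is finite, $T^F$ is an $F$-gradient on $D$, since two points of one section differ only in the coordinates in $F$. Hence, when $\mu_0\ll\rho$, the infinite matrix $M=(\partial_jT_i)$ exists $\mu_0$-a.e., and its finite principal submatrices $M_F$ are symmetric positive semidefinite. We write
$$
u=T-\mathrm{id},\qquad K=M-I,\qquad K_N=M_{[N]}-I,\qquad J_F=J[T^F],\qquad J_N=J_{[N]} .
$$

The last auxiliary result turns convergence of entropies into convergence of densities along random points.

**Lemma 2.3.** *i) If $m_N\to m$ weakly and $\limsup_N\operatorname{Ent}(m_N)\le\operatorname{Ent}(m)<\infty$, then $m_N\to m$ in total variation.*

*ii) Let $Z_N\to Z$ in probability in $\mathcal Y$, and suppose that their laws converge in total variation. Then $h(Z_N)\to h(Z)$ in probability for every Borel map $h$ into a separable metric space. If the laws are $g_N\rho$ and $g\rho$, then also $g_N(Z_N)\to g(Z)$ in probability.*

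*Proofs of Lemmas 2.1–2.3.* See Appendix A. ∎

## 3 A nonlinear Kakutani theorem

The first main result recovers the Lebesgue decomposition of the target from the finite sections of its Brenier map.

**Theorem 3.1.** *Let $\rho$ be a product reference, let $\mu_0=f_0\rho$ be a probability measure, and let $T$ be a Brenier map for $\mu_0$. Let $f_1$ be an extended density of $\mu_1=T_\#\mu_0$. Then, with $1/\infty=0$,*
$$
J_N=\det M_{[N]}\prod_{j\le N}\frac{p_j(T_j)}{p_j(y_j)}\;\longrightarrow\;J:=\frac{f_0}{f_1(T)}\qquad\text{in }\mu_0\text{-probability}.\tag{3.1}
$$
*In particular, the absolutely continuous part of $\mu_1$ has mass $\mu_0(J>0)$.*

The maps $T^{[N]}$ converge pointwise to $T$, but this gives only weak convergence of their image laws. These laws are not marginals of $\mu_1$, so martingale arguments do not apply. The next inequality supplies the missing control.

**Proposition 3.1 (Exchange inequality).** *Let $\mu_0,\mu_1\in\mathcal P^2(\mathcal Y)$ have finite entropy, and let $T$ be the optimal map between them. For every $F\subseteq\mathbb N$,*
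$$
\operatorname{Ent}(T^F_\#\mu_0)+\operatorname{Ent}(T^{F^c}_\#\mu_0)\le\operatorname{Ent}(\mu_0)+\operatorname{Ent}(\mu_1).\tag{3.2}
$$

*Proof.* First work in $\mathbb R^n$, with complements taken in $[n]$ and $J_\varnothing=1$. Fischer's inequality for positive semidefinite matrices gives $\det M\le\det M_F\det M_{F^c}$. The factors involving the $p_j$ split exactly, so
$$
J_{[n]}\le J_FJ_{F^c}.
$$
Since $\mu_1\ll\rho$, Lemma 2.2 gives $J_{[n]}=f_0/f_1(T)>0$ $\mu_0$-a.e. Thus $J_F$ and $J_{F^c}$ are positive $\mu_0$-a.e. By the same lemma, the two exchanged laws have densities $g$ and $g'$, and
$$
g(T^F)\,g'(T^{F^c})=\frac{f_0^2}{J_FJ_{F^c}}\le\frac{f_0^2}{J_{[n]}}=f_0\,f_1(T)\qquad\mu_0\text{-a.e.}
$$
Take logarithms and integrate against $\mu_0$. Each of the four logarithms has an integrable negative part, because $a\log a\ge-1/e$. This proves (3.2) in $\mathbb R^n$.

In $\mathcal Y$, let $(U_n,U_n')$ be an optimal coupling of $(P_n)_\#\mu_0$ and $(P_n)_\#\mu_1$. These marginals converge in $W_2$ to $\mu_0$ and $\mu_1$. Stability of optimal couplings (Villani, 2009, Theorem 5.20) and Lemma 2.1 show that the law of $(U_n,U_n')$ converges weakly to $(\mathrm{id},T)_\#\mu_0$.

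Let $\xi_n$ be independent of this pair, with law $(I-P_n)_\#\rho$. Then $\xi_n\to0$ in probability, so the laws of
$$
P_FU_n'+P_{F^c}U_n+\xi_n\qquad\text{and}\qquad P_FU_n+P_{F^c}U_n'+\xi_n
$$
converge weakly to $T^F_\#\mu_0$ and $T^{F^c}_\#\mu_0$. Since $\rho$ is a product, their entropies are those of the two exchanged laws in $\mathbb R^n$. By the finite-dimensional case and monotonicity under marginals, their sum is at most $\operatorname{Ent}(\mu_0)+\operatorname{Ent}(\mu_1)$. Lower semicontinuity gives (3.2). ∎

*Proof of Theorem 3.1.* *Step 1: finite entropy.* Suppose that $\mu_0,\mu_1\in\mathcal P^2(\mathcal Y)$ have finite entropy. Pointwise, $T^{[N]}\to T$ and $T^{[N]^c}\to\mathrm{id}$. Therefore
$$
\liminf_N\operatorname{Ent}(T^{[N]}_\#\mu_0)\ge\operatorname{Ent}(\mu_1),\qquad
\liminf_N\operatorname{Ent}(T^{[N]^c}_\#\mu_0)\ge\operatorname{Ent}(\mu_0).
$$
Together with (3.2), these inequalities force
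$$
\operatorname{Ent}(T^{[N]}_\#\mu_0)\longrightarrow\operatorname{Ent}(\mu_1).\tag{3.3}
$$
Let $g_N$ be the density of $T^{[N]}_\#\mu_0$. Lemma 2.3 gives $g_N(T^{[N]})\to f_1(T)$ in probability, and this limit lies in $(0,\infty)$ a.s. Since $J_N=f_0/g_N(T^{[N]})$ by Lemma 2.2, we obtain (3.1).

*Step 2: the absolutely continuous part.* In general, set $A=\{y\in D:f_1(T(y))<\infty\}$ and
$$
A^k=\{y\in D:f_0(y)\le k,\ f_1(T(y))\le k,\ \|y\|+\|T(y)\|\le k\}.
$$
These sets increase to $A$ up to a null set. The measure $T_\#(\mu_0|_{A^k})$ is dominated by the restriction of $\mu_1$ to $\{f_1\le k\}$, so it has a density $h_k\le k$. These measures increase to $T_\#(\mu_0|_A)=f_1\rho$. Hence $h_k\uparrow f_1$ $\rho$-a.e.

If $\mu_0(A^k)>0$, the normalised restriction of $\mu_0$ to $A^k$ and its image have bounded supports and bounded densities. Step 1 applies to them, and the normalising constants cancel. Thus $J_N\to f_0/h_k(T)$ in $\mu_0$-measure on $A^k$.

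The functions $J_N$ do not depend on $k$. Consequently, $h_l(T)=h_k(T)$ a.e. on $A^k$ for all $l\ge k$. Since $T_\#(\mu_0|_{A^k})\ll\rho$, letting $l\to\infty$ gives $h_k(T)=f_1(T)$ a.e. on $A^k$. This proves (3.1) on $A$.

*Step 3: the singular part.* Let $U$ be an open set containing $\{f_1=\infty\}$. For $y\in D\setminus A$, we have $T(y)\in U$, so $T^{[N]}(y)\in U$ for all large $N$. Dominated convergence and Lemma 2.2 iii) give
$$
\limsup_N\int_{D\setminus A}\min(J_N,1)\,d\rho\le\limsup_N\int_D\mathbf 1_U(T^{[N]})J_N\,d\rho\le\rho(U).
$$
By outer regularity, $\rho(U)$ can be made arbitrarily small. Hence $J_N\to0$ on $D\setminus A$ in $\rho$-measure, and therefore in $\mu_0$-measure. ∎

When $\mu_0=\rho$, the functions $\sqrt{J_N}$ are bounded in $L^2(\rho)$ by Lemma 2.2 iii). Theorem 3.1 therefore computes the Hellinger affinity of $\mu_1$ and $\rho$:
$$
\int\sqrt{f_1}\,d\rho=\lim_N\int\sqrt{J_N}\,d\rho .
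$$
If $\mu_1$ is also a product, we may take $T$ to be the coordinatewise increasing rearrangement. The right-hand side is then Kakutani's infinite product.

For log-concave factors, comparison with the midpoint map yields regularity. Define
$$
\chi(\kappa)=\log(1+\kappa/2)-\tfrac12\log(1+\kappa),\qquad\kappa>-1 .
$$
This function is positive except at zero, is asymptotic to $\kappa^2/8$ there, and tends to infinity as $\kappa\to-1$ or $\kappa\to\infty$.

**Corollary 3.1.** *In Theorem 3.1, suppose that every $p_j$ is log-concave. At $\mu_0$-a.e. point where $f_1(T)<\infty$, the matrix $K$ defines a Hilbert–Schmidt operator on $\mathcal Y$, the operator $I+K$ is invertible, and $\sum_jb_j<\infty$, where*
$$
b_j=\log p_j(y_j+u_j/2)-\tfrac12\log p_j(y_j)-\tfrac12\log p_j(y_j+u_j)\ge0 .
$$

*Proof.* Let $\bar J_N$ be the $N$th section Jacobian of the Brenier map $\mathrm{id}+u/2$, and let $\kappa_{N,i}$ be the eigenvalues of $K_N$. Wherever $J_N>0$,
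$$
\bar J_N=\sqrt{J_N}\,e^{G_N},\qquad G_N=\sum_{j\le N}b_j+\sum_{i\le N}\chi(\kappa_{N,i}).
$$
Pass to a subsequence along which $J_N\to J$ a.s. Since $\int_D\bar J_N\,d\rho\le1$, Fatou's lemma gives $\liminf\bar J_N<\infty$ a.e. along this subsequence. Hence, at a.e. point with $J>0$, the quantity $G_N$ is bounded along an infinite set of indices.

Fix such a point. Non-negativity of all terms gives $\sum_jb_j<\infty$. Along those indices, all the $\kappa_{N,i}$ lie in one compact subinterval of $(-1,\infty)$. On that interval, $\chi(\kappa)\ge c\kappa^2$ and $1+\kappa\ge c$ for some $c>0$. Thus $\|K_N\|_{\mathrm{HS}}$ is bounded and $I+K_N\succeq cI$ along these indices. Letting $N\to\infty$ proves the assertions about $K$. ∎

## 4 A nonlinear Feldman–Hájek theorem

From now on, $\rho=\mathcal N(0,C)$ with $Ce_j=\lambda_je_j$ and $\lambda_1\ge\lambda_2\ge\dots>0$. The Cameron–Martin space $\mathcal H_\rho$ consists of the vectors for which
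$$
\|h\|_{\mathcal H_\rho}^2=\sum_jh_j^2/\lambda_j
$$
is finite.

For a self-adjoint Hilbert–Schmidt operator $K$ with eigenvalues $\kappa_i$, the Carleman–Fredholm determinant is ${\det}_2(I+K)=\prod_i(1+\kappa_i)e^{-\kappa_i}$. It is continuous in the Hilbert–Schmidt norm, and vanishes exactly when $I+K$ is not invertible (Simon, 2005, Chapter 9).

The partial sums of the Gaussian divergence of $u$ are
$$
\Lambda_N=\sum_{j\le N}\Bigl(K_{jj}-\frac{y_ju_j}{\lambda_j}\Bigr).
$$
Inserting the Gaussian densities into $J_N$ gives
$$
\log J_N=\log{\det}_2(I+K_N)+\Lambda_N-\tfrac12\|P_Nu\|_{\mathcal H_\rho}^2 .\tag{4.1}
$$

### 4.1 The criterion and the Monge–Ampère equation

**Theorem 4.1.** *Let $\mu_0=f_0\rho$ be a probability measure, and let $T$ be a Brenier map for $\mu_0$. Then $\mu_1=T_\#\mu_0$ is absolutely continuous with respect to $\rho$ if and only if:*

*i) $u\in\mathcal H_\rho$, $\mu_0$-a.e.;*

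*ii) $K$ is Hilbert–Schmidt on $\mathcal Y$ and $I+K$ is invertible, $\mu_0$-a.e.;*

*iii) $\Lambda_N$ converges in $\mu_0$-probability to a finite limit $\Lambda$.*

*In that case,*
$$
f_0=f_1(T)\;{\det}_2(I+K)\,\exp\Bigl(\Lambda-\tfrac12\|u\|_{\mathcal H_\rho}^2\Bigr)\qquad\mu_0\text{-a.e.}\tag{4.2}
$$
*For a general $\mu_1$ with extended density $f_1$, the set $\{f_1(T)<\infty\}$ is, up to $\mu_0$-null sets, the largest Borel set on which i)–iii) hold. Equation (4.2) holds on this set.*

*Proof.* It suffices to prove the last two assertions. Put $A=\{f_1(T)<\infty\}$.

For Gaussian factors, $b_j=u_j^2/(8\lambda_j)$. Corollary 3.1 therefore gives i) and ii) on $A$. There, the first and third terms on the right of (4.1) converge a.e. to finite limits. By Theorem 3.1, the left-hand side converges in measure on $A$ to the finite limit $\log(f_0/f_1(T))$. This proves iii) and (4.2) on $A$.

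Conversely, suppose that i)–iii) hold on a Borel set $E$. By (4.1), $J_N$ converges in measure on $E$ to a strictly positive limit. Theorem 3.1 then gives $\mu_0(E\setminus A)=0$. ∎

For $T=\mathrm{id}+h$, this is the Cameron–Martin theorem. For $T=a\,\mathrm{id}$ with $a>0$ and $a\ne1$, condition ii) fails everywhere, and we recover the singularity of rescaled Gaussian measures.

**Example 4.1 (The divergence condition is needed).** Take $\mu_0=\rho$ and $u_j=j^{-1}\lambda_j^{1/2}\operatorname{sign}(y_j)$. Then $T$ is a Brenier map, $\|u\|_{\mathcal H_\rho}$ is bounded and $K=0$. However, $\Lambda_N=-\sum_{j\le N}j^{-1}|y_j|/\lambda_j^{1/2}\to-\infty$ a.s. The image law is therefore singular.

**Example 4.2 (Monotonicity is not enough).** Suppose that $\lambda_{2k-1}=\lambda_{2k}$ for all $k$, and rotate each of the corresponding planes by $\pi/4$. This map is monotone and preserves $\rho$, but its displacement lies outside $\mathcal H_\rho$ a.s. Thus cyclical monotonicity cannot be weakened to monotonicity.

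### 4.2 An exact entropy identity

Let $\mu_0=\rho$ and $\mu_1\in\mathcal P^2(\mathcal Y)$. On almost every line parallel to $e_j$, the function $T_j$ agrees a.e. with a finite non-decreasing function $h\in L^2(p_j)$. Write $dh=h'\,da+d^sh$, where $d^sh\ge0$ is singular. Stieltjes integration by parts gives
$$
\int\frac{a\,h(a)}{\lambda_j}p_j(a)\,da=\int h'p_j\,da+\int p_j\,d^sh .
$$
Let $\sigma_j\ge0$ be the average of the last term over the remaining coordinates. It measures the jumps and the Cantor part of $T_j$ along $e_j$. Averaging the display shows that $K_{jj}\in L^1(\rho)$ and
$$
\int\Lambda_N\,d\rho=-\sum_{j\le N}\sigma_j.\tag{4.3}
$$
Set $\Delta=-\log{\det}_2(I+K)$ at points where $K$ is Hilbert–Schmidt and $I+K$ is invertible, and $\Delta=\infty$ elsewhere.

**Theorem 4.2.** *Let $T$ be the optimal map from $\rho$ to any $\mu_1\in\mathcal P^2(\mathcal Y)$. Then*
$$
\operatorname{Ent}(\mu_1)=\frac12\int\|u\|_{\mathcal H_\rho}^2\,d\rho+\int\Delta\,d\rho+\sum_j\sigma_j ,\tag{4.4}
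$$
*where all terms lie in $[0,\infty]$. In particular, $\int\|u\|_{\mathcal H_\rho}^2\,d\rho\le2\operatorname{Ent}(\mu_1)$.*

*Proof.* Put $\Delta_N=-\log{\det}_2(I+K_N)=\sum_i\{\kappa_{N,i}-\log(1+\kappa_{N,i})\}\ge0$. Fischer's inequality and $(1+\kappa)e^{-\kappa}\le1$ show that $\Delta_N$ increases with $N$.

If the limit is finite, the last paragraph of the proof of Corollary 3.1 applies with $\kappa-\log(1+\kappa)$ in place of $\chi$. It shows that $K$ is Hilbert–Schmidt and $I+K$ is invertible. By continuity of $\det_2$, we conclude that $\Delta_N\uparrow\Delta$ a.e.

Lemma 2.2 gives $\operatorname{Ent}(T^{[N]}_\#\rho)=-\int\log J_N\,d\rho$; both sides are infinite if $\rho(J_N=0)>0$. By (4.1) and (4.3),
$$
\operatorname{Ent}(T^{[N]}_\#\rho)=\frac12\int\|P_Nu\|_{\mathcal H_\rho}^2\,d\rho+\int\Delta_N\,d\rho+\sum_{j\le N}\sigma_j .
$$
The right-hand side increases to that of (4.4). The left-hand side converges to $\operatorname{Ent}(\mu_1)$, by (3.3) if this entropy is finite and by lower semicontinuity otherwise. ∎

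In finite dimensions, (4.4) is the calculation behind the transport proofs of Talagrand's inequality (Talagrand, 1996; Cordero-Erausquin, 2002). That inequality asserts that some coupling has Cameron–Martin cost at most $2\operatorname{Ent}(\mu_1)$. Theorem 4.2 shows that the ambient optimal coupling is always such a coupling.

## 5 Displacement interpolation and basis approximation

### 5.1 Absolute continuity along the interpolation

In the setting of Theorem 4.1, let $T_t=\mathrm{id}+tu$ and $\mu_t=(T_t)_\#\mu_0$, and let $f_t$ be an extended density of $\mu_t$.

**Theorem 5.1.** *i) Up to $\mu_0$-null sets, $\{f_t(T_t)<\infty\}$ is the same for all $t\in(0,1)$, and it contains $\{f_1(T)<\infty\}$. In particular, if $\mu_t\ll\rho$ for one $t\in(0,1]$, then $\mu_t\ll\rho$ for all $t\in[0,1)$.*

*ii) If $\mu_1\ll\rho$, then for each $t\in[0,1]$,*
$$
f_t(T_t)\le f_0^{1-t}f_1(T)^t\exp\Bigl(-\tfrac{t(1-t)}2\|u\|_{\mathcal H_\rho}^2\Bigr)\qquad\mu_0\text{-a.e.}\tag{5.1}
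$$
*Consequently, $\|f_t\|_{L^r(\rho)}\le\|f_0\|_{L^r(\rho)}^{1-t}\|f_1\|_{L^r(\rho)}^t$ for $1<r<\infty$.*

*iii) If $\mu_0=\rho$ and $\mu_t\ll\rho$ for one $t\in(0,1]$, then $\mu_t\to\rho$ in total variation as $t\downarrow0$.*

*Proof.* The map $T_t$ is a Brenier map with displacement $tu$, derivative matrix $I+tK$ and divergence sums $t\Lambda_N$. For $t<1$, we have $I+tK\succeq(1-t)I$. The conditions of Theorem 4.1 for $T_t$ are therefore independent of $t\in(0,1)$, and they are implied by those for $T$. This proves i).

Where these conditions hold, $f_t(T_t)=f_0/J^{(t)}$, with
$$
\log J^{(t)}=\log{\det}_2(I+tK)+t\Lambda-\tfrac{t^2}2\|u\|_{\mathcal H_\rho}^2 .
$$
The first term is concave in $t$ and vanishes at zero. Hence $\log J^{(t)}\ge t\log J^{(1)}+\frac{t(1-t)}2\|u\|_{\mathcal H_\rho}^2$, which is (5.1). The norm bound follows from $\int f_t^r\,d\rho=\int f_t(T_t)^{r-1}\,d\mu_0$ and Hölder's inequality.

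For iii), the same formula shows that $J^{(t)}\to1$ a.e. as $t\downarrow0$. By dominated convergence,
$$
\sup_E|\mu_t(E)-\rho(E)|=\int(1-1/f_t)^+\,d\mu_t=\int(1-J^{(t)})^+\,d\rho\longrightarrow0 .\qquad∎
$$

Integrated convexity inequalities relative to log-concave measures appear in Ambrosio et al. (2005, Section 9.4). Inequality (5.1) holds along individual paths, and its remainder is the Cameron–Martin norm.

### 5.2 Convergence of the truncated problems

Computations replace the response by finitely many basis coefficients. Let $\mathrm{id}+u^{(N)}$ be the optimal map from $(P_N)_\#\rho$ to $(P_N)_\#\mu_1$, and let $K^{(N)}$ be the derivative matrix of $u^{(N)}$. We regard both as functions of $y$ through $P_Ny$, extended by zero in the remaining coordinates.

**Proposition 5.1.** *Let $\mu_0=\rho$, and let $\mu_1\in\mathcal P^2(\mathcal Y)$ have finite entropy. Then*
$$
\int\|u^{(N)}-u\|_{\mathcal H_\rho}^2\,d\rho\to0,\qquad\|K^{(N)}-K\|_{\mathrm{HS}}\to0\quad\text{in }\rho\text{-probability}.
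$$

*Proof.* The maps $S_N=\mathrm{id}+u^{(N)}$, $T^{[N]}$ and $\bar S_N=(S_N+T^{[N]})/2$ are $[N]$-gradients. The first two send $\rho$ to laws of entropy at most $\operatorname{Ent}(\mu_1)$, by monotonicity under marginals and by (3.2), respectively.

As in the proof of Proposition 3.1, $(\mathrm{id},S_N)_\#\rho\to(\mathrm{id},T)_\#\rho$ weakly. Hence $S_N\to T$ in probability (Ambrosio et al., 2005, Lemma 5.4.1), and so $\bar S_N\to T$ in probability. Lower semicontinuity now shows that
$$
\varepsilon_N=\tfrac12\operatorname{Ent}((S_N)_\#\rho)+\tfrac12\operatorname{Ent}(T^{[N]}_\#\rho)-\operatorname{Ent}((\bar S_N)_\#\rho)
$$
satisfies $\limsup_N\varepsilon_N\le0$.

Each entropy is the integral of $-\log J[\,\cdot\,]$. Therefore
$$
\varepsilon_N=\int\Bigl(\tfrac18\|u^{(N)}-P_Nu\|_{\mathcal H_\rho}^2+\sum_i\chi(\beta_{N,i})\Bigr)d\rho ,
$$
where the $\beta_{N,i}$ are the eigenvalues of $M_{[N]}^{-1/2}(K^{(N)}-K_N)M_{[N]}^{-1/2}$. Both terms are non-negative, so both tend to zero in $L^1(\rho)$.

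The first assertion follows because $P_Nu\to u$ in $L^2(\rho;\mathcal H_\rho)$, by Theorem 4.2. For the second, the properties of $\chi$ give $\sum_i\beta_{N,i}^2\to0$ in probability. It remains to note that
$$
\|K^{(N)}-K_N\|_{\mathrm{HS}}^2\le\|I+K\|_{\mathrm{op}}^2\sum_i\beta_{N,i}^2,
$$
and that $K_N\to K$ in Hilbert–Schmidt norm a.e. ∎

Strict concavity of $\log\det$ is used for similar stability purposes by Bogachev and Kolesnikov (2005) and De Philippis and Figalli (2013).

## 6 Sufficient dimension reduction with functional responses

We adopt the population setting of Zeng and Bura (2026). The covariate $X$ has law $\eta$ on a separable Hilbert space $\mathcal X$, and both covariate and response have finite second moments. Let $\nu_x$ be the conditional response law. Let $T_x$ be a jointly Borel version of the optimal map from $\rho$ to $\nu_x$ (Hosseini et al., 2025, Proposition 3.8). With $Y_0\sim\rho$ independent of $X$, set
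$$
Y_1=T_X(Y_0),\qquad V=Y_1-Y_0,\qquad Y_t=Y_0+tV .
$$
Write $\mu_t^x$ for the law of $Y_t$ given $X=x$.

Fix $\tau\in(0,1)$. For a Borel representation $R:\mathcal X\to\mathbb R^d$ and a Borel velocity $v$, the SDR-COT loss is
$$
\mathcal L(R,v)=\int_0^{1-\tau}\mathbb E\|V-v(t,R(X),Y_t)\|_{\mathcal Y}^2\,dt .
$$
We use the factorisation theorem of Zeng and Bura (2026, Proposition 4.4): if $Y_1\perp\!\!\!\perp X\mid R(X)$, then $\mathcal L(R,v)=0$ for some Borel $v$. It is stated there for bounded $R$, and extends by composition with $\arctan$.

### 6.1 Compression and Gaussian–Sobolev admissibility

Their compression hypothesis (Assumption 6.4) requires, for $\eta$-a.e. $x$, that $\mu_t^x$ have a density whose $L^r(\rho)$ norm is essentially bounded over $t\in(0,1-\tau)$. Their admissibility hypothesis (Definition 6.1) requires, among other things, that the velocity belong to a Malliavin–Sobolev space $W^{1,q}_\rho(\rho;\mathcal H_\rho)$.

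**Corollary 6.1.** *Suppose that $\nu_x\ll\rho$ for $\eta$-a.e. $x$. Then $V\in\mathcal H_\rho$ a.s., and for every $N$,*
$$
\frac{\mathbb E\|V-P_NV\|_{\mathcal Y}^2}{\lambda_{N+1}}\le\mathbb E\|V\|_{\mathcal H_\rho}^2\le2\int\operatorname{Ent}(\nu_x)\,\eta(dx).
$$
*If $d\nu_x/d\rho\in L^r(\rho)$ for $\eta$-a.e. $x$, where $1<r<\infty$, the compression hypothesis holds with exponent $r$.*

*Proof.* Apply Theorems 4.1, 4.2 and 5.1 ii) to each $T_x$. ∎

Admissibility does not follow, even from $L^r$ bounds for every finite $r$.

**Example 6.1 (Failure of Malliavin differentiability).** Choose $1<j_1<j_2<\cdots$ such that $\omega_k=\lambda_{j_k}^{1/2}\le8^{-k}$. Let $u=\nabla\psi$, where
$$
\psi(y)=\sum_{k\ge1}8^{-k}\omega_k^2\sin(y_1/\omega_k)\sin(y_{j_k}/\omega_k).
$$
The function $\psi$ is $C^2$. Its Hessian $K$ has operator norm at most $1/7$ and trace norm at most $2/7$. Thus $T=\mathrm{id}+u$ is a Brenier map for $\rho$, and each $T_t$ is a $C^1$ diffeomorphism.

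The norm $\|u\|_{\mathcal H_\rho}$ is bounded, and the series defining $\Lambda$ is dominated by $c+c|y_1|+\sum_k8^{-k}|y_{j_k}|/\omega_k$. This bound has all exponential moments. Theorem 4.1 therefore gives $T_\#\rho=f_1\rho$, with $\int f_1^r\,d\rho=\int J^{1-r}\,d\rho<\infty$ for every $r>1$.

The velocity $v_t=u\circ T_t^{-1}$ has derivative $Kz$ along $e_1$ at the point $T_t(y)$, where $z=(I+tK)^{-1}e_1$ and $z_1\ge7/8$. For $j=j_k$, row $j$ of $K$ has only the entries $K_{j1}$ and $K_{jj}$. Solving that row of $(I+tK)z=e_1$ gives $(Kz)_j=K_{j1}z_1/(1+tK_{jj})$. Hence
$$
\|Kz\|_{\mathcal H_\rho}^2\ge\frac14\sum_k\cos^2(y_1/\omega_k)\cos^2(y_{j_k}/\omega_k).
$$
By the Riemann–Lebesgue lemma, $\cos^2(y_1/\omega_k)$ does not tend to zero for a.e. $y_1$. The variables $y_{j_k}/\omega_k$ are independent standard normals, independent of $y_1$. The series therefore diverges a.s.

For a field in $W^{1,q}_\rho(\rho;\mathcal H_\rho)$, the approximate partial derivatives along $e_1$ form an element of $\mathcal H_\rho$ a.e. Approximate derivatives are local and $\mu_t\ll\rho$. So no such field agrees $\mu_t$-a.e. with $v_t$, for any $t\in[0,1]$ and $q>1$. The case $t=0$ also shows that $\mathcal Y$ cannot be replaced by $\mathcal H_\rho$ in condition ii) of Theorem 4.1.

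### 6.2 Zero-loss identification

For $a>0$, write $\rho_a=\mathcal N(0,a^2C)$.

**Theorem 6.1 (Identification modulo scale).** *Let $s:\mathcal X\to(0,\infty)$ be Borel, and put $a_t(x)=1-t+ts(x)$. Suppose that, for $\eta$-a.e. $x$, there is a $t\in(0,1]$ with $\mu_t^x\ll\rho_{a_t(x)}$. This holds in particular if $\nu_x\ll\rho_{s(x)}$. Then, for every Borel $R:\mathcal X\to\mathbb R^d$,*
$$
\mathcal L(R,v)=0\ \text{for some Borel }v\quad\Longleftrightarrow\quad Y_1\perp\!\!\!\perp X\mid\bigl(R(X),s(X)\bigr).
$$

*Proof.* Set $\theta_t=ts(x)/a_t(x)$, which is an increasing bijection of $[0,1]$. Then
$$
(1-t)\mathrm{id}+tT_x=a_t(x)S_t^x,\qquad S_t^x=(1-\theta_t)\mathrm{id}+\theta_t\,T_x/s(x).
$$
The map $T_x/s(x)$ is a Brenier map for $\rho$. By Theorem 5.1, for $\eta$-a.e. $x$ we have $(S_t^x)_\#\rho\ll\rho$ for all $t<1$, and $(S_t^x)_\#\rho\to\rho$ in total variation as $t\downarrow0$.

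Suppose first that the conditional independence holds. The factorisation theorem gives a Borel $w$ with $V=w(t,R(X),s(X),Y_t)$ for a.e. $t<1-\tau$, almost surely. Define
$$
Q(y)=\limsup_N\Bigl(N^{-1}\sum_{j\le N}y_j^2/\lambda_j\Bigr)^{1/2},
$$
with $Q(y)=0$ if this upper limit is infinite. The strong law gives $Q=a$ $\rho_a$-a.s. Since $\mu_t^x\ll\rho_{a_t(x)}$, we have
$$
s(X)=1+\frac{Q(Y_t)-1}{t}\qquad\text{a.s., for each }t\in(0,1).
$$
Substituting this into $w$ gives a Borel $v$ with $\mathcal L(R,v)=0$.

Conversely, suppose that $\mathcal L(R,v)=0$. Choose $t_k\downarrow0$ such that $V=v(t_k,R(X),Y_{t_k})$ a.s. for every $k$. Put $u_x=T_x-\mathrm{id}$ and
$$
w_k^x(z)=v\bigl(t_k,R(x),a_{t_k}(x)z\bigr).
$$
For $\eta$-a.e. $x$, we then have $w_k^x(S_{t_k}^x)=u_x$ $\rho$-a.e. for every $k$.

Since $S_{t_k}^x\to\mathrm{id}$ pointwise, Lemma 2.3 ii) gives $u_x(S_{t_k}^x)\to u_x$ in $\rho$-probability. Thus, for each $\varepsilon>0$, the measure of $\{\|w_k^x-u_x\|>\varepsilon\}$ under $(S_{t_k}^x)_\#\rho$ tends to zero. By convergence in total variation, its $\rho$-measure also tends to zero. Hence, for every bounded continuous $\varphi$,
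$$
\int\varphi\,d\nu_x=\lim_k\int\varphi\bigl(z+w_k^x(z)\bigr)\,\rho(dz).
$$
Each integral on the right is a Borel function of $(R(x),s(x))$. So $\mathbb E[\varphi(Y_1)\mid X]$ has a $\sigma(R(X),s(X))$-measurable version. A monotone class argument extends this to bounded Borel $\varphi$, which proves the conditional independence. ∎

The compression hypothesis implies the assumption of Theorem 6.1 with $s\equiv1$. Under compression alone, zero loss is therefore equivalent to sufficiency, for linear and nonlinear representations alike. The fixed-projection consistency theorem of Zeng and Bura (2026, Theorem 6.2) uses admissibility only for this implication. It thus remains valid when admissibility is deleted and its other hypotheses are retained.

**Example 6.2 (Model FF4).** Let $X$ and $W$ be independent Wiener processes, let $\rho$ be the law of $\sigma W$, and consider
$$
Y=5\langle\beta_1,X\rangle\beta_1+8\langle\beta_2,X\rangle\sigma W,\qquad\beta_1(t)=\sin\tfrac{3\pi t}2,\quad\beta_2(t)=\sin\tfrac{5\pi t}2 .
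$$
Since $\beta_1\in\mathcal H_\rho$, we have $\nu_x\ll\rho_{s(x)}$ with $s(x)=8|\langle\beta_2,x\rangle|$, for $\eta$-a.e. $x$. By Theorem 6.1, the single index $R(x)=\langle\beta_1,x\rangle$ attains zero loss, although it is not sufficient. Over all Borel velocities, the population loss therefore cannot identify the second direction.

The zero-loss velocity reads the scale from infinitely many coordinates of $Y_t$. There is consequently no conflict with the good FF4 results that Zeng and Bura report for a discretised response and a restricted velocity class.

## 7 Conclusion

For a Brenier map whose source has a density relative to a product reference, the finite-section Jacobians determine the Lebesgue decomposition of the target. In the Gaussian case, this gives a necessary and sufficient condition for absolute continuity, together with the Monge–Ampère equation. Cameron–Martin structure is thus a consequence of absolute continuity, even though the cost uses only the ambient norm. Malliavin differentiability can fail, but identification in SDR-COT does not require it.

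The results have three limitations. Convergence in (3.1) is proved only in probability. The exchange inequality uses independence of the reference coordinates in an orthonormal basis. Finally, Section 6 concerns the population criterion, so finite-sample statements still require control of the empirical coupling and of the fitted velocity class.

## Appendix A Proofs of the auxiliary lemmas

*Proof of Lemma 2.1.* For marginals with finite second moments, a coupling is optimal if and only if it is concentrated on a cyclically monotone set (Ambrosio et al., 2005, Theorem 6.1.4). In particular, Brenier maps are optimal.

Let an optimal coupling be concentrated on a cyclically monotone set $\Gamma$, which we may take to be $\sigma$-compact. Let $B_j$ be the set of $y$ having two partners in $\Gamma$ with different $j$th coordinates. This set is $\sigma$-compact.

As $y$ ranges over a line parallel to $e_j$, the pairs $(y_j,z_j)$ with $(y,z)\in\Gamma$ form a monotone subset of $\mathbb R^2$. Such a set is multivalued at only countably many points. Thus $B_j$ meets each of these lines in a countable set, and Fubini's theorem gives $\rho(B_j)=0$.

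Outside $\bigcup_jB_j$, the set $\Gamma$ is a Borel graph, so the coupling is induced by a Brenier map. Applying this conclusion to the average of two optimal couplings proves uniqueness. ∎

*Proof of Lemma 2.2.* Approximate partial derivatives of Borel functions are Borel on their domains of existence. By Fubini's theorem, we may therefore argue on a fixed section $P_{F^c}y=z$.

By Rockafellar's theorem, $P_FS$ is a selection of $\partial\phi$ on this section of $D$, for some proper lower semicontinuous convex $\phi$ on $\mathbb R^F$. At Lebesgue-a.e. point $a$ of the domain of $\phi$, Alexandrov's theorem gives
$$
\partial\phi(a+h)=\nabla\phi(a)+D^2\phi(a)h+o(|h|),
$$
with $D^2\phi(a)$ symmetric positive semidefinite (Villani, 2009, Theorem 14.25). Almost every point of the section of $D$ is a density point of that section along each coordinate line. Hence the approximate partial derivatives are the entries of $D^2\phi$. This proves i).

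For ii), let $\alpha$ be the Lebesgue density of $m$ on the section. The image of $\alpha$ under $\nabla\phi$ has a Lebesgue density $\beta$ if and only if $\det D^2\phi>0$ a.e. on $\{\alpha>0\}$. In that case, $\beta(\nabla\phi)\det D^2\phi=\alpha$ a.e. on this set.

Necessity and the equation are McCann's theorem (McCann, 1997, Theorem 4.4). Sufficiency follows from the area formula (Ambrosio et al., 2005, Lemma 5.5.3), because $\nabla\phi$ is injective where $D^2\phi$ is nonsingular. Indeed, $\phi$ is affine on any segment whose endpoints share a gradient.

The image is absolutely continuous with respect to $(P_F)_\#\rho$ exactly when, in addition, $\prod_{j\in F}p_j(S_j)>0$ a.e. on $\{\alpha>0\}$. Dividing by the reference densities gives the stated equation on the section. Since $S$ preserves sections and $\rho$ is a product, ii) follows.

For iii), apply ii) to $m_k=J[S]\mathbf 1_{D\cap\{J[S]\le k\}}\rho$. The density $g$ of $S_\#m_k$ satisfies $g(S)=1$ $m_k$-a.e. Hence $g\in\{0,1\}$ $\rho$-a.e., and $S_\#m_k\le\rho$. Let $k\to\infty$. ∎

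*Proof of Lemma 2.3.* For i), put $\bar m_N=(m_N+m)/2$, and let $\mathrm{KL}$ denote relative entropy. For large $N$,
$$
\mathrm{KL}(m_N\mid\bar m_N)+\mathrm{KL}(m\mid\bar m_N)=\operatorname{Ent}(m_N)+\operatorname{Ent}(m)-2\operatorname{Ent}(\bar m_N).
$$
Since $\bar m_N\to m$ weakly, the upper limit of the right-hand side is at most zero. Pinsker's inequality gives convergence in total variation.

For ii), fix $\varepsilon>0$. Lusin's theorem gives a compact set $L$ with $\mathbb P(Z\in L)>1-\varepsilon$ on which $h$ is uniformly continuous. By convergence in total variation, both $Z_N$ and $Z$ lie in $L$ with probability at least $1-2\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, $h(Z_N)\to h(Z)$ in probability.

Finally, $g_N\to g$ in $L^1(\rho)$. Thus $\{|g_N-g|>\varepsilon\}$ has vanishing measure under $\rho$, hence under $g\rho$, and hence under $g_N\rho$. It follows that $g_N(Z_N)-g(Z_N)\to0$ in probability. Applying the first assertion with $h=g$ completes the proof. ∎
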